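\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\numberwithin{equation}{section}
\begin{document}

\title{Optimal Real-Time Bidding in the Fluid Limit:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Advertisers buy inventory by spreading a budget over a large number of real-time auctions. Fernandez-Tapia, Gu\'eant and Lasry solved a fluid model of this problem, with second-price auctions and a quadratic penalty for overspending. Their theorem gives the value function and the optimal bid, and states that the value function is the only weak semi-concave solution of a Hamilton-Jacobi equation. In this article, we give a short and self-contained proof of the whole theorem, for any price to beat with a positive density and a finite mean. One identity squeezes the value function between affine functions and the costs of constant bids. Every weak semi-concave solution obeys the same two bounds, by an integration along a segment and by a minimization over a trapezoid. We use neither the Hopf-Lax formula, nor a duality theorem, nor any uniqueness theorem for partial differential equations. The proof also covers the fluid models with several sources of inventory and with conversions.
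\end{abstract}

\section{Introduction}

In Real-Time Bidding (RTB), advertising slots are auctioned one at a time, as users load web pages. When the auction is of the Vickrey type \cite{vickrey}, the highest bidder obtains the slot and pays the best competing bid, called the \textit{price to beat}. A trader with a limited budget must weigh each slot against those that the same money could buy later.

Fernandez-Tapia, Gu\'eant and Lasry \cite{fgl} modeled this trade-off as a stochastic control problem, and solved its fluid limit, in which impressions and payments accrue at their mean rates. Their main theorem \cite[Theorem 2.1]{fgl} has three parts: a formula for the value function, its characterization as the unique weak semi-concave solution of a Hamilton-Jacobi equation, and a formula for the optimal bid. Their proof takes the spending rate as a new control, shows that the resulting Lagrangian is convex, and computes its Legendre transform. It then calls on four general results: the Hopf-Lax formula, the duality formula for infimal convolutions, the existence and uniqueness theory of semi-concave solutions, and the expression of the optimal feedback in terms of the value function.

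For the optimal bid alone, a shorter route is well known. One attaches a Lagrange multiplier to the budget, and bids the value of the slot rescaled by means of this multiplier. We borrow this idea from the literature on budget pacing: see Gummadi \emph{et al.} \cite{gummadi}, Balseiro \emph{et al.} \cite{balseiro}, and the recent accounts in \cite{chen} and \cite[Appendix A]{chen2}. The two envelope formulas it leads to here are instances of Hopf's formulas \cite{hopf,bardi}.

The harder part of the theorem is uniqueness, for which there are two standard arguments. The first one goes back to Douglis \cite{douglis} and Kruzhkov. In the form given by Evans \cite[Section 3.3.3]{evans}, it mollifies two solutions, writes a linear equation for their difference, and applies Gronwall's lemma to an integral over the sections of a cone. The second one shows that semi-concave solutions are viscosity solutions \cite{cannarsa,bernard}, and then uses a comparison principle proved by doubling the variables \cite{cel}. Closer to our situation, Issa \cite{issa1,issa2} compares a globally Lipschitz semi-concave solution with a regular solution, by means of Young measures in \cite{issa1} and of a Gronwall estimate in \cite{issa2}.

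In this paper, we derive all three parts from one pair of bounds. Each multiplier gives an affine function below the value function, each constant bid gives a smooth function above it, and the two families touch at every point. Uniqueness then only requires comparing a weak solution with these explicit functions. For the upper bound, we integrate along a straight line, a classical step also found in \cite[Section 3]{issa1}. The lower bound is a one-sided version, for semi-concave functions, of Haar's differential inequality \cite{haar}. We obtain it from the minimum of a product with an affine weight, which both localizes the problem and makes the inequality strict. Examining the extrema of such products is an idea of Crandall and Lions \cite{cl}, and it is well known that semi-concavity controls the gradient near a minimum (see \cite[Section 5]{bernard}). Our contribution is to arrange these ideas into a complete proof that needs none of the general theory.

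In Section 2, we recall the fluid model and prove the theorem, assuming that the price to beat has a positive density and a finite mean. In Section 3, we apply the same proof to several sources of inventory and to conversions, and we discuss what it uses.

\section{The fluid model for audience strategies}

In this section, a trader buys impressions from a single source over a time window $[0,T]$.

\subsection{The modeling framework}

\emph{Auctions:}

Auctions occur at rate $\lambda>0$. The price to beat has a density $f>0$ on $(0,+\infty)$, a cumulative distribution function $F$, and a finite mean.\footnote{The assumption in \cite{fgl} is $\lim_{p\to+\infty}p^3f(p)=0$, which implies that the mean is finite.} A bid $b\in[0,+\infty]$ earns impressions at rate $R(b)$ and consumes cash at rate $A(b)$, where
\[
R(b)=\lambda\int_0^b f(p)\,dp,\qquad A(b)=\lambda\int_0^b pf(p)\,dp .
\]
We denote by $c=\lambda\int_0^\infty pf(p)\,dp>0$ the maximal spending rate.

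\emph{Value function:}

Overspending is penalized by $g(y)=K\min(y,0)^2$, where $K>0$. Given $(t,S)\in[0,T]\times\mathbb R$, a strategy is a measurable function $b:[t,T]\to[0,+\infty]$.\footnote{For the $\mathcal F_0$-measurable strategies of \cite{fgl}, what follows applies path by path.} Its remaining cash and its cost are
\[
S_s=S-\int_t^s A(b_\tau)\,d\tau,\qquad V^b(t,S)=-\int_t^T R(b_s)\,ds+g(S_T),
\]
and the value function is $\tilde v(t,S)=\inf_b V^b(t,S)$. For a constant bid $b$, we have
\begin{equation}\label{const}
V^b(t,S)=g\big(S-(T-t)A(b)\big)-(T-t)R(b).
\end{equation}

\emph{Hamilton-Jacobi equation:}

With $H(x)=\lambda\sup_{b\in\mathbb R_+}\int_0^b f(p)(1+xp)\,dp$, the equation of the model is
\begin{equation}\label{HJ}
-\partial_t u+H(\partial_S u)=0,\qquad u(T,\cdot)=g .
\end{equation}
A \emph{weak semi-concave solution} is a continuous function $u$ on $[0,T]\times\mathbb R$ such that:
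\begin{itemize}
\item on each compact rectangle of $(0,T)\times\mathbb R$, $u$ is Lipschitz and $u(t,S)-CS^2$ is concave in $S$, for some constant $C\ge0$ depending on the rectangle;
\item $u(T,\cdot)=g$, and the equation holds almost everywhere.
\end{itemize}
This is the local form of the definition in \cite[Section 3.3.3]{evans}.\footnote{A global Lipschitz bound cannot be required, because $g$ is not Lipschitz.} We impose no growth condition, no semi-concavity in $t$, and no uniformity of $C$. Such requirements would only shrink the class in which uniqueness is proved.

We use one elementary fact about a locally Lipschitz function $\zeta$ on an open subset of the plane. For constants $a$ and $\kappa$,
\begin{equation}\label{line}
\partial_t\zeta-a\,\partial_S\zeta\ge\kappa\ \text{ a.e.}\quad\Longrightarrow\quad \zeta(t+\eta,S-a\eta)-\zeta(t,S)\ge\kappa\eta ,
\end{equation}
whenever $\eta\ge0$ and the segment between the two points lies in the open set. Indeed, by Fubini's theorem, the inequality can be integrated along almost every nearby parallel segment, and one concludes by continuity.

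\subsection{Solution of the fluid problem}

The following is Theorem 2.1 of \cite{fgl}.

\begin{Theorem}\label{main}
Under the above assumptions, $H$ is of class $C^1$, with
\[
H(x)=\begin{cases}-\lambda x\int_0^{-1/x}F(p)\,dp,&x<0,\\ \lambda+cx,&x\ge0.\end{cases}
\]
The value function is
\[
\tilde v(t,S)=\sup_{x\le0}\left(Sx-(T-t)H(x)-\frac{x^2}{4K}\right),
\]
and Eq.~\eqref{HJ} has exactly one weak semi-concave solution, namely $\tilde v$.

The optimal control function $\tilde b^*$ is as follows:
\begin{itemize}
\item If $S\ge c(T-t)$, then $\tilde b^*(t,S)=+\infty$.
\item If $S<c(T-t)$, then $\tilde b^*(t,S)=-1/x^*$, where $x^*<0$ is the unique solution of
\begin{equation}\label{charac}
S=(T-t)H'(x^*)+\frac{x^*}{2K}.
\end{equation}
\end{itemize}
\end{Theorem}

\begin{proof}
Let $\beta(x)=-1/x$ for $x<0$, and $\beta(x)=+\infty$ for $x\ge0$. The integrand $f(p)(1+xp)$ is positive for $0<p<\beta(x)$ and negative for $p>\beta(x)$. Hence, for all $x\in\mathbb R$ and $b\in[0,+\infty]$,
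\begin{equation}\label{vick}
R(b)+xA(b)\le H(x)=\lambda\int_0^\infty(1+xp)^+f(p)\,dp,
\end{equation}
with equality if and only if $b=\beta(x)$. The stated expression of $H$ follows, with an integration by parts when $x<0$. Differentiating under the integral sign gives $H'(x)=A(\beta(x))$. Thus $H'$ is continuous and nondecreasing, and $0\le H'\le c=H'(0)$.

\emph{Step 1: the value function and the optimal bid.}

For $x\le0$, let $\varphi_x(t,S)=Sx-(T-t)H(x)-\frac{x^2}{4K}$. For any strategy $b$, expanding the square below and using $S=S_T+\int_t^TA(b_s)\,ds$ gives
\begin{equation}\label{gap}
\begin{split}
V^b(t,S)-\varphi_x(t,S)={}&\int_t^T\big(H(x)-R(b_s)-xA(b_s)\big)\,ds\\
&+K\Big(\min(S_T,0)-\frac{x}{2K}\Big)^2+(-x)\max(S_T,0).
\end{split}
\end{equation}
The three terms are nonnegative. They all vanish for the constant bid $b=\beta(x)$ if $x=2K\min(S_T,0)$, that is, if
\begin{equation}\label{fix}
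x=2K\min\big(S-(T-t)H'(x),\,0\big).
\end{equation}
This equation has exactly one solution $x^*$. Indeed, $0$ solves it if and only if $S\ge c(T-t)$. A negative number solves it if and only if it solves Eq.~\eqref{charac}, whose right-hand side is continuous, strictly increasing, and maps $(-\infty,0)$ onto $(-\infty,c(T-t))$. Therefore
\begin{equation}\label{squeeze}
\max_{x\le0}\varphi_x(t,S)=\tilde v(t,S)=\min_{b\in[0,+\infty]}V^b(t,S),
\end{equation}
where the extrema are reached at $x^*$ and at $b^*=\beta(x^*)=\tilde b^*(t,S)$.

The constant bid $b^*$ is thus optimal. Any optimal strategy cancels the integral in Eq.~\eqref{gap} for $x=x^*$, so it equals $b^*$ almost everywhere. Along the optimal path, $S_s-(T-s)H'(x^*)$ is constant, so the same $x^*$ solves Eq.~\eqref{fix} at $(s,S_s)$. The optimal bid at time $s$ is therefore $\tilde b^*(s,S_s)$.

\emph{Step 2: $\tilde v$ is a weak semi-concave solution.}

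The functions $V^b$ of Eq.~\eqref{const} are Lipschitz on bounded sets, uniformly in $b$. Moreover, $V^b-KS^2$ is concave in $S$, because $g'$ is $2K$-Lipschitz. Both properties pass to their minimum $\tilde v$.\footnote{For the same reason, $\tilde v-K(1+c^2)(t^2+S^2)$ is concave in $(t,S)$. So $\tilde v$ is also a solution if one asks for global semi-concavity in both variables.} Now fix a point of $(0,T)\times\mathbb R$, with its $x^*$ and $b^*$. We have $\varphi_{x^*}\le\tilde v\le V^{b^*}$ everywhere, and these two $C^1$ bounds agree at that point. Hence $\tilde v$ is differentiable there, with the gradient of $\varphi_{x^*}$:
\[
\partial_S\tilde v=x^*,\qquad \partial_t\tilde v=H(x^*).
\]
Since $\tilde v(T,\cdot)=g$, this is Eq.~\eqref{HJ}.

\emph{Step 3: every weak semi-concave solution $u$ satisfies $u\le\tilde v$.}

Fix a constant bid $b$. By Eqs.~\eqref{HJ} and \eqref{vick}, $\partial_tu-A(b)\,\partial_Su\ge R(b)$ almost everywhere. For $0<t<T$, we apply \eqref{line} and let $\eta$ increase to $T-t$:
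\[
g\big(S-(T-t)A(b)\big)-u(t,S)\ge(T-t)R(b).
\]
This means $u\le V^b$. By Eq.~\eqref{squeeze}, $u\le\tilde v$ on $(0,T)\times\mathbb R$.

\emph{Step 4: every weak semi-concave solution $u$ satisfies $u\ge\tilde v$.}

Fix $x\le0$ and let $z=u-\varphi_x$. By Eq.~\eqref{squeeze}, we have $z(T,\cdot)\ge0$, and it suffices to prove $z\ge0$. Because $H$ is nondecreasing and $c$-Lipschitz,
\begin{equation}\label{haar}
\partial_tz=H(x+\partial_Sz)-H(x)\le c\,(\partial_Sz)^+\quad\text{a.e.}
\end{equation}
Suppose that $z(t_0,S_0)<0$, with $0<t_0<T$. We introduce an affine weight and a compact trapezoid:
\[
\rho(t,S)=1+S-S_0+2c(t-t_0),\qquad D=\{t_0\le t\le T,\ S\le S_0,\ \rho\ge0\}.
\]
Let $P=(t_1,S_1)$ minimize $\rho z$ on $D$. The minimum is negative, so $r=\rho(P)>0$, $\gamma=-z(P)>0$, and $t_1<T$.

We first move to the left of $P$. For $0<h<r$, the point $(t_1,S_1-h)$ is in $D$. Hence $(r-h)\,z(t_1,S_1-h)\ge-r\gamma$, that is,
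\begin{equation}\label{left}
\frac{z(t_1,S_1)-z(t_1,S_1-h)}{h}\le\frac{\gamma}{r-h}.
\end{equation}
On a rectangle around $P$, $z-CS^2$ is concave in $S$, so $z(t,S-h)\le z(t,S)-h\,\partial_Sz(t,S)+Ch^2$ for small $h$ and almost every $(t,S)$ near $P$. With \eqref{haar}, we obtain at these points
\[
\partial_t(\rho z)=2cz+\rho\,\partial_tz\le 2cz+c\rho\left(\frac{z(t,S)-z(t,S-h)}{h}+Ch\right)^+ .
\]
The right-hand side is continuous in $(t,S)$. By \eqref{left}, its value at $P$ is at most
\[
-2c\gamma+cr\Big(\frac{\gamma}{r-h}+Ch\Big),
\]
which tends to $-c\gamma$ as $h\to0$. Fixing $h$ small enough, we get $\partial_t(\rho z)\le-c\gamma/2$ almost everywhere near $P$. By \eqref{line} with $\zeta=-\rho z$ and $a=0$, we have $(\rho z)(t_1+\eta,S_1)<(\rho z)(P)$ for small $\eta>0$. Since $(t_1+\eta,S_1)\in D$, this contradicts the choice of $P$.

We conclude that $u=\tilde v$ on $(0,T)\times\mathbb R$, and on $[0,T]\times\mathbb R$ by continuity.
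\end{proof}

\subsection{The identity and its interpretation}

The number $-x^*$ is the value of one unit of cash, measured in impressions. An impression is therefore worth $-1/x^*$ in cash, and \eqref{vick} is Vickrey's observation that one should bid what the item is worth. For $x=x^*$, Eq.~\eqref{gap} gives the exact loss of an arbitrary strategy. The integral is the loss due to wrong bids, and the other two terms are the loss due to ending with the wrong amount of cash. Since the optimal bid is constant in time, cash is spent at a constant rate, which is the main practical conclusion of \cite{fgl}.

\section{Extensions and discussion about the proof}

In this section, we show that the two extensions of the fluid model solved in \cite[Sections 3.1 and 3.2]{fgl} need no new argument.

\subsection{Several sources of auction requests}

\subsubsection{Setup of the model}

There are now $J$ sources. Source $j$ has a rate $\lambda^j>0$, a weight $\alpha^j\ge0$, and a price to beat with density $f^j>0$ on $(0,+\infty)$ and finite mean $m^j$. A bid is a vector $b\in[0,+\infty]^J$, and $V^b$ and $\tilde v$ are defined as in Section 2, with
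\[
R(b)=\sum_{j=1}^J\lambda^j\alpha^j\int_0^{b^j}f^j(p)\,dp,\qquad A(b)=\sum_{j=1}^J\lambda^j\int_0^{b^j}pf^j(p)\,dp .
\]
We set
\[
H(x)=\sum_{j=1}^J\lambda^j\sup_{b^j\in\mathbb R_+}\int_0^{b^j}f^j(p)(\alpha^j+xp)\,dp,\qquad c=\sum_{j=1}^J\lambda^jm^j,\qquad c_+=\sum_{j:\,\alpha^j>0}\lambda^jm^j .
\]

\subsubsection{Solution of the fluid problem}

\begin{Theorem}\label{multi}
In this model, $\tilde v(t,S)=\sup_{x\le0}\big(Sx-(T-t)H(x)-\frac{x^2}{4K}\big)$, and $\tilde v$ is the only weak semi-concave solution of Eq.~\eqref{HJ}. An optimal control function is as follows:
\begin{itemize}
\item If $S\ge c_+(T-t)$, then $\tilde b^{j*}(t,S)=+\infty$ when $\alpha^j>0$, and $\tilde b^{j*}(t,S)=0$ when $\alpha^j=0$.
\item If $S<c_+(T-t)$, then $\tilde b^{j*}(t,S)=-\alpha^j/x^*$ for all $j$, where $x^*$ is the unique negative solution of Eq.~\eqref{charac}.
\end{itemize}
If $S\ge c(T-t)$, bidding $+\infty$ on every source is also optimal.
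\end{Theorem}

\begin{proof}
Let $\beta^j(x)=-\alpha^j/x$ for $x<0$, and let $\beta^j(0)\in\{0,+\infty\}$ be its limit as $x\to0^-$. Source by source, the sign of the integrand gives, for all $x\in\mathbb R$,
\[
R(b)+xA(b)\le H(x)=\sum_{j=1}^J\lambda^j\int_0^\infty(\alpha^j+xp)^+f^j(p)\,dp,
\]
with equality when $x\le0$ and $b=\beta(x)$. The restriction of $H$ to $(-\infty,0]$ has the continuous nondecreasing derivative $A\circ\beta$, which equals $c_+$ at $0$. Steps 1 and 2 therefore apply with the threshold $c_+(T-t)$, leaving out the sentence on the uniqueness of the optimal strategy. Since $H$ is nondecreasing and $c$-Lipschitz on $\mathbb R$, Steps 3 and 4 are unchanged. Finally, if $S\ge c(T-t)$, infinite bids collect the maximal reward and incur no penalty.
\end{proof}

When all the weights are positive, $c_+=c$ and this is Theorem 3.1 of \cite{fgl}. When a weight vanishes, the two statements differ only for $c_+(T-t)\le S<c(T-t)$. In that range, Eq.~\eqref{charac} has no negative solution, so the expression $-\alpha^j/x^*$ has to be replaced as above.

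\subsection{Taking conversions into account}

Suppose that an impression from source $j$ leads, with probability $\nu^j$, to a conversion of weight $\delta^j\ge0$. The fluid model is then the previous one with $\alpha^j+\nu^j\delta^j$ in place of $\alpha^j$, and Theorem~\ref{multi} applies with these weights.

\subsection{Discussion about the proof}

\subsubsection{What replaces the general theory}

The identity \eqref{gap} takes the place of the change of control, the Lagrangian, the Hopf-Lax formula, the infimal convolutions and the feedback formula. Step 2 needs neither a dynamic programming principle nor any regularity of $x^*$ as a function of $(t,S)$. Steps 3 and 4 take the place of the uniqueness theorem, with no mollification, no Gronwall estimate and no doubling of variables.

The direct argument also avoids a question of hypotheses. The uniqueness theorem in \cite[Section 3.3.3]{evans} is stated for Lipschitz data and a superlinear $C^2$ Hamiltonian. Here $g$ grows quadratically, $H$ grows linearly, and $H$ need not be $C^2$ if $f$ is discontinuous. That theorem would have to be adapted before being applied.

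\subsubsection{Other classes of solutions}

Semi-concavity enters the uniqueness proof only through the tangent inequality of Step 4. The term $Ch^2$ may be replaced there by $h\,\omega(h)$, with $\omega(h)\to0$ as $h\to0$. Uniqueness therefore also holds for semi-concavity with a general modulus, as defined in \cite{cannarsa}.

Moreover, to identify $u(t_0,S_0)$, Steps 3 and 4 only use $u$ near the region $S\le S_0$. Uniqueness thus holds on $[0,T]\times(-\infty,\bar S]$ as well, for any initial budget $\bar S$, with no boundary condition at $\bar S$.

\subsubsection{Scope}

Like the two theorems of \cite{fgl}, our results concern the fluid problem. They do not estimate its distance to the stochastic problem. Our uniqueness argument relies on the equality \eqref{squeeze} between the two envelopes, hence on the convexity of $g$, and is not a proof of the classical theorem for general data.

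\section*{Conclusion}

We have given an elementary proof of the theorem of Fernandez-Tapia, Gu\'eant and Lasry on the fluid model of second-price bidding with a quadratic penalty, for one or several sources whose prices to beat have positive densities and finite means. First, one identity shows that the value function is both a maximum of affine functions and a minimum of costs of constant bids, and it identifies the optimal bid. Second, the contact between these two families yields the Hamilton-Jacobi equation. Third, every weak semi-concave solution lies between the same two families, and so equals the value function.

\end{document}
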